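# The Multiplicity of Stable R&D Networks: Sharp Bounds with Heterogeneous Firms

Claude

*Autonomous unpublished manuscript*

## Abstract

Heydari, Kanik and Montoya-Blandón (2025) find, for four and six Cournot firms of two productivity types, that the pairwise stable R&D networks lie on a short path from the positive assortative (PA) network to the complete network. We determine how far this description extends when the number of firms $n$ is large and R&D costs are at or above their lower bound. It holds for every type composition if the low type's relative productivity $\theta$ satisfies $(n+1)\theta^2\le 1-C/n$, for an absolute constant $C$. The constant 1 is sharp: arbitrarily close above it, there are economies with $2^{\Omega(n^2)}$ stable networks. Over all productivity profiles, the largest number of stable networks is $2^{n^2/4+O(n\log n)}$, and two types already yield $2^{0.2499n^2}$. The additional networks matter for welfare. In suitable economies with a small share of productive firms, they generate almost the largest surplus from R&D that any network can, while the PA and complete networks are also stable and generate almost none of it.

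## 1 Introduction

Models of R&D collaboration aim to predict which alliances form, and hence how much firms invest in innovation. Their value for policy depends on how much stability narrows the set of possible networks. In the model of Goyal and Moraga-González (2001), firms form links, choose R&D efforts and then compete in quantities. Each link changes every firm's effort, which makes the stable set hard to describe.

Heydari, Kanik and Montoya-Blandón (2025), henceforth HKM, add heterogeneous R&D productivities to this model. They prove that a large productivity gap destabilizes the complete network, and they compute the stable networks for four and six firms split equally between a high and a low type. In every network they find, each type forms a clique, and each high-type firm is linked either to all low-type firms or to none. We call these *transition networks*. They run from the positive assortative (PA) network, which has no links across types, to the complete network. With six firms, welfare is highest under PA, which underlies HKM's finding that higher productivity can lower welfare.

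In this paper, we establish the limits of this picture. Our three main findings concern large $n$ and hold for every R&D cost at or above HKM's lower bound, the value they use in their simulations.

First, we locate the threshold at which the description fails. Let $\theta$ be the low type's relative productivity and $\tau=(n+1)\theta^2$. If $\tau\le 1-C/n$, only transition networks can be stable. The constant 1 cannot be raised: for infinitely many $n$, there are values of $\tau$ just above 1 with $2^{\Omega(n^2)}$ stable networks. For fixed type shares, the same multiplicity holds for all large $n$ throughout any compact range of $\tau$ above 3.

Second, we find the largest possible multiplicity. No productivity profile has more than $n^n2^{n^2/4}$ stable networks. A three-type economy matches this bound up to a factor $2^{O(n\log n)}$, and a two-type economy reaches $2^{0.2499n^2}$. The worst case is thus roughly the square root of the number of all networks.

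Third, the welfare ranking can be overturned. We construct economies in which PA is stable but yields an arbitrarily small share of the attainable surplus from R&D, while other stable networks yield a share arbitrarily close to one.

The mechanism is the response of effort to links. When a high-type firm drops a low-type partner, both raise their efforts. The former partner's research becomes more valuable, and sharing becomes more costly for the high-type firm. When few links are missing, these effects are approximately in the ratio $\tau$ to 1. If the first dominates, a firm may keep its current partners while refusing identical outsiders. Stability then restricts how many partners a firm has but leaves their identities free.

Our approach differs from earlier work on multiplicity in the source of the incentives. Goyal and Joshi (2003) show that the complete network is uniquely stable under Cournot competition when costless links reduce costs linearly. Lichter, Griffin and Friesz (2011) make every network with a prescribed degree sequence stable by giving each firm a cost function minimized at its target degree. We share their idea of stabilizing a whole degree class, but payoffs here are fixed by the R&D game. Herings, Predtetchinski and Seel (2026) show that i.i.d. random utilities give an expected number of stable networks of order $2^{n(n-1)/2}(2/(n+1))^n$. Our upper bound shows that the R&D game halves the leading exponent even in the worst case.

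Sadler and Golub (2022) show, under order conditions, that strictly stable networks are nested split graphs or ordered overlapping cliques when actions are held fixed during link deviations. Our argument below the threshold uses their idea of a common ranking of partners. Above the threshold, the adjustment of efforts produces stable networks in neither class.

Section 2 presents the model, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model

We use HKM's model. Firms $1,\dots,n$ have productivities $\theta_i\in(0,1]$, with $\max_i\theta_i=1$, and act in three stages.

1. **Network Formation.** Firms form an undirected network $G$. Firm $i$ has degree $d_i$, neighbors $\mathcal N_i$ and non-neighbors $\mathcal N_{-i}$, both excluding $i$.
2. **R&D Investment.** Firm $i$ exerts effort $e_i$ at cost $\phi e_i^2$. Its marginal cost becomes $\bar c-\theta_ie_i-\sum_{j\in\mathcal N_i}\theta_je_j$.
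3. **Product Market Competition.** Firms choose quantities under inverse demand $\alpha-\sum_iq_i$.

As in HKM, profits $\pi_i(G)$ are those at the interior solution of the last two stages. Throughout, we assume their cost bound, with equality allowed:
$$\phi\ \ge\ \underline\phi:=\frac{n[2(n-1)^2+n]}{(n+1)^2}.$$
Profits and welfare scale with $(\alpha-\bar c)^2$, so we normalize $\alpha-\bar c=N:=n+1$.

### 2.1 Equilibrium Characterization

Define
$$s=\frac1\phi,\quad s_i=\theta_i^2s,\quad \kappa=ns,\quad m_i=n-d_i,\quad \eta_i=\frac{m_i}{N},\quad \delta_i=s_i\eta_i .$$
Thus $m_i-1$ counts firm $i$'s missing links. The cost bound gives $\kappa\le\frac12+O(1/n)$, and $\kappa<1$ for $n\ge6$. The first-order conditions (HKM, equations (5), (9) and (11)) give $\theta_ie_i=\delta_iq_i$ and
$$q=\mathbf 1+Kq,\qquad K_{kl}=\delta_l\big(\eta_l-1_{l\in\mathcal N_{-k}}\big),\qquad \pi_i=q_i^2(1-\eta_i\delta_i).\tag{1}$$
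Since $\|K\|_\infty\le\kappa$, the solution is unique when $\kappa<1$. It equals $q=Py$, where
$$y_k=1-\sum_{l\in\mathcal N_{-k}}\delta_ly_l,\qquad U=\sum_l\eta_l\delta_ly_l,\qquad P=\frac1{1-U}.\tag{2}$$
The map defining $y$ is a contraction of $[0,1]^n$. Hence $1-\kappa\le y_k\le1$ and $1\le P\le1/(1-\kappa)$.

### 2.2 R&D Network Formation

Let $G_{+ij}$ and $G_{-ij}$ denote $G$ with and without the link $ij$. We measure firm $i$'s gain from this link by
$$g_{ij}=\frac{N^2}{2s_i}\log\frac{\pi_i(G_{+ij})}{\pi_i(G_{-ij})}.$$
A network is *pairwise stable* (Jackson and Wolinsky, 1996), or simply stable, if $\min\{g_{ij},g_{ji}\}\ge0$ for linked pairs and $\min\{g_{ij},g_{ji}\}<0$ for unlinked pairs.

A *two-type economy* has $n_H\ge1$ high firms with productivity 1 and $n_L\ge1$ low firms with productivity $\theta<1$. We write $\tau=N\theta^2$.

**Definition 1 (Transition network).** Suppose each type forms a clique. A high firm is *H-connected* if it is linked to all low firms, *closed* if it is linked to none, and *selective* otherwise. The network is a *transition network* if no firm is selective.

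Up to relabeling within types, there are $n_H+1$ transition networks. All high firms are closed in the PA network, and all are H-connected in the complete network.

## 3 Stability and Welfare

### 3.1 The Threshold for Transition Networks

**Proposition 1 (Classification below the threshold).** *There are absolute constants $C$ and $n_0$ such that, in every two-type economy with $n\ge n_0$, $\phi\ge\underline\phi$ and $\tau\le1-C/n$, every stable network is a transition network.*

**Proposition 2 (Multiplicity above the threshold).** *Fix $\rho\in(0,1)$ and consider two-type economies with $n_H=\lfloor\rho n\rfloor$.*

*(i) For every nonempty open interval $I\subset(1,\infty)$, there are $c>0$ and infinitely many $n$ such that, for every $\phi\ge\underline\phi$, some $\tau\in I$ yields at least $2^{cn^2}$ stable networks.*

*(ii) For every compact interval $I\subset(3,\infty)$, there is $c>0$ such that, for all large $n$, every $\phi\ge\underline\phi$ and every $\tau\in I$ yield at least $2^{cn^2}$ stable networks.*

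By part (i), the constant 1 in Proposition 1 is best possible at every type share and every admissible cost. Part (ii) shows that multiplicity does not require finely tuned parameters.

Both results rest on Lemma 2. For bounded $\tau$, when each type forms a clique, the gain of a high firm $i$ from a low partner $j$ is
$$g_{ij}=\underbrace{\tau m_jy_j}_{\text{partner's research}}-\underbrace{(2P-1)(m_i-\tfrac12)}_{\text{cost of sharing}}+r_{ij}+G_{ij}h_{ij}+O(1/n),\tag{3}$$
where $r_{ij}$ is a bounded correction and
$$h_{ij}=\tau(y_j-m_j\delta_i)-(2P-1).$$
All terms are evaluated at $G$. The term $h_{ij}$ is the premium that a current partner enjoys over an identical outsider. It is at most $\tau-1$, and is close to $\tau-1$ when every firm misses few links.

At the complete network, (3) gives $g_{ij}=2\tau-\frac32+O(1/n)$. That network therefore becomes stable at $\tau=\frac34+O(1/n)$, so our threshold lies on the same scale as HKM's productivity puzzle.

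### 3.2 The Number of Stable Networks

Let $S(n,\phi)$ be the largest number of stable networks over all productivity profiles.

**Proposition 3 (Maximal multiplicity).** *There is an absolute constant $C$ such that, for all large $n$ and every $\phi\ge\underline\phi$:*

*(i) $\frac{n^2}4-Cn\log_2 n\le\log_2S(n,\phi)\le\frac{n^2}4+n\log_2n$.*

*(ii) Some two-type economy has at least $2^{0.2499n^2}$ stable networks. If $4$ divides $n$, some two-type economy with $n_H=n_L$ has at least $2^{0.24n^2}$.*

Since $n!\le n^n$, the leading exponents are unchanged if networks are counted up to isomorphism.

**Corollary 1 (No excluded patterns).** *The economies in Proposition 3(ii) can be chosen so that the following holds. For any set of at most $0.24n$ high firms and any set of at most $0.24n$ low firms, every pattern of present and absent links between the two sets occurs in some stable network.*

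The next result fixes the number of firms and takes R&D costs large. In that regime, HKM's six-firm economy is the largest one with equal type shares in which selective firms cannot appear.

**Proposition 4 (Fixed number of firms).** *Fix $n_H$ and $n_L$, and let $t=(n-1)\theta^2$. For all but finitely many $\theta$, the following hold when $\phi$ is sufficiently large given $n$ and $\theta$.*

*(i) Every stable network is a transition network if $n_L\le3$, or if $t\le1$, or if $n_L$ is prime and $t\le2$.*

*(ii) Let $n_H=n_L=4$ and $7/44<\theta^2<1/6$. Suppose each type forms a clique, two high firms are H-connected, and the other two are linked to disjoint pairs of low firms. This network is stable.*

The prime case shows that Proposition 2(i) cannot hold for all large $n$, and that the constant 3 in Proposition 2(ii) cannot be lowered below 2.

### 3.3 Welfare Comparison

Welfare is $W(G)=\frac12(\sum_iq_i)^2+\sum_i\pi_i$. Without R&D it would equal $W_0=n^2/2+n$. In this cost range, $W_0$ accounts for almost all welfare in a large market under every network. We therefore compare networks by their *R&D surplus* $\Gamma(G)=W(G)-W_0$, and let $\Gamma^*$ be its maximum over all networks.

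**Proposition 5 (Nearly efficient stable networks).** *For every $\epsilon>0$, there are $\rho\in(0,1)$ and $c>0$ such that, for all large $n$ and every $\phi\ge\underline\phi$, some two-type economy with $n_H=\rho n+O(1)$ has these properties:*

*(i) The PA and complete networks are both stable.*

*(ii) Every transition network has $\Gamma\le\epsilon\Gamma^*$.*

*(iii) At least $2^{cn^2}$ stable networks have $\Gamma\ge(1-\epsilon)\Gamma^*$.*

Given its output, a firm's effort is proportional to $\eta_i$, and its research reaches a share of about $1-\eta_i$ of the industry. When high firms are rare, a closed firm works hard but reaches few others. An H-connected firm reaches everyone but barely invests. A selective firm linked to half of the industry nearly maximizes the product.

## 4 Conclusion

In large two-type industries, the classification suggested by HKM's simulations is correct up to $\theta\approx n^{-1/2}$ and cannot be extended further in general. Beyond that point, a single economy can have both nearly efficient and very inefficient stable networks. Evaluating a productivity policy then requires a theory of which network is selected.

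Three limitations remain. We have not computed how large $n$ must be in the asymptotic results. The best constant in Proposition 2(ii) is located only between 2 and 3. Finally, the constructions use the one-link-at-a-time deviations of pairwise stability, and we make no claim for concepts that allow several links to change at once.

## Appendix A: Proofs

The propositions are proved first. The five lemmas they use follow, and do not rely on the propositions.

All error terms are uniform in $\phi\ge\underline\phi$ and in the network, unless stated otherwise. In two-type economies they may depend on an upper bound for $\tau$ and on parameters declared fixed.

Our constructions use the family $\mathcal F(n_C,n_S,u,v)$ of networks with the following properties:

- Each type is a clique.
- There are $n_C$ designated closed firms and $n_S$ designated selective firms. The other high firms are H-connected.
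- The $n_S\times n_L$ zero-one matrix of *missing* links between selective and low firms has all column sums equal to $v$ and all row sums in $\{u,u+1\}$.

We write $a=n_C/n$, $b=n_S/n$, $\ell=n_L/n$ and $p=u/n_L$.

### Proof of Proposition 1

Let $G$ be stable. By Lemma 1(a), each type is a clique, and a high firm $i$ is linked to a low firm $j$ exactly when $g_{ij}\ge0$. In the notation of Lemma 2, give each low firm the score
$$\sigma_j=f_jy_j,\qquad f_j=m_j-P\gamma_j=m_j(1-P/N)+P\sum_{l\in\mathcal N_{-j}}\eta_l\delta_l .$$
Since $A_i=O(1/n)$, that lemma gives
$$g_{ij}=\tau(1+A_i)\sigma_j+\tau P\gamma_jm_j\delta_i+G_{ij}h_{ij}+B_i-(2P-1)(m_i-\tfrac12)+O(1/n).$$

Let $k$ be a low firm of maximal score. Suppose some $i\in\mathcal N_{-k}$ is linked to a low firm $j$. Using $\sigma_j\le\sigma_k$, $\gamma_k\ge0$, $\gamma_j\le1$ and $y_j\le1$,
$$\begin{aligned}0<g_{ij}-g_{ik}&\le\tau Pm_j\delta_i+\tau(1-m_j\delta_i)-(2P-1)+O(1/n)\\&=\tau-1+(P-1)(\tau m_j\delta_i-2)+O(1/n).\end{aligned}$$
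As $P\ge1$ and $\tau m_j\delta_i\le1$, the last expression is at most $\tau-1+O(1/n)$. This is negative for a suitable absolute $C$, a contradiction. Hence $\mathcal N_{-k}\subseteq\mathcal N_{-j}$ for every low $j$.

Suppose $\mathcal N_{-j}$ has $x\ge1$ additional elements. Then $f_j-f_k\ge x(1-P/N)$ and $0\le y_k-y_j\le xs(n_L+1)/N$. Also $f_k\le n_H+1$. Therefore
$$\sigma_j-\sigma_k\ge x\Big[(1-P/N)(1-\kappa)-\frac{s(n_H+1)(n_L+1)}N\Big]\ge x\Big[\frac12-\frac18-o(1)\Big]>0,$$
contradicting the choice of $k$. All low firms thus have the same non-neighbors, so no firm is selective. ∎

### Proof of Proposition 2

*(i)* Fix $t\in I$ and a small $p\le1/3$ whose reciprocal is an integer. Put
$$b_0=\min\{\rho/2,(1-\rho)/t\},\qquad a_0=p\,[(1-\rho)/t-b_0].$$
For small $p$ we have $a_0+b_0<\rho$. As $n$ grows, $n_L$ takes every large integer value, so $u=pn_L$ is an integer for infinitely many $n$. For these $n$, take $n_C=\lfloor a_0n\rfloor$, $v=\lfloor pb_0n\rfloor$ and $n_S=v/p$.

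Then $n_Su=n_Lv$ and $p\ell/(a+bp)\to t$. The quantities in Lemma 3 satisfy
$$\tau^*=t+O(p)+o(1),\qquad h^*=t-1+O(p)+o(1).$$
Fix $p$ small enough. Lemma 3 gives a $\tau\in I$ at which every network in $\mathcal F$ is stable, and Lemma 4(a) gives $|\mathcal F|\ge2^{cn^2}$.

*(ii)* Let $I=[\tau_0,T]$ and $\chi=(\tau_0-3)/2>0$. We choose a small constant $\beta>0$ and then take $n$ large. Implied constants here do not depend on $\beta$. Put
$$n_C=\lfloor\beta n\rfloor,\qquad v=\lfloor\beta^{3/2}n\rfloor,\qquad m=n_C+v+1.$$
For an integer $u\in[m,2Tm]$, let $n_S=\lfloor n_Lv/u\rfloor$. Then $u=\Theta(\beta n)$ and $n_S=\Theta(\beta^{1/2}n)$. For small $\beta$, it follows that $n_C+n_S\le n_H$, $2(u+1)\le n_L$ and $u\le n_S$. The last inequality gives
$$n_Su\le n_Lv<n_Su+u\le n_S(u+1).$$
By Lemma 4(a), $|\mathcal F(n_C,n_S,u,v)|\ge2^{cn^2}$ for some $c=c(\beta)>0$. It remains to choose $u$.

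Define
$$\hat y(u)=1-\frac{s(n_Cn_L+vu)}N,\qquad \hat P(u)=\Big[1-\frac{n_L}N\big(1-\hat y(u)\big)\Big]^{-1}.$$
In every network of the family, each low firm has $m_j=m$. By (6), $y_j=\hat y(u)+O(1/n)$ and $P=\hat P(u)+O(1/n)$. Both $\hat y$ and $\hat P$ equal $1+O(\beta)$ and have derivative $O(1/n)$ in $u$. Let
$$\Psi(u)=\tau m\hat y(u)-\big(2\hat P(u)-1\big)(u+\tfrac12).$$
For a selective firm missing $u+x$ links, with $x\in\{0,1\}$, Lemma 2 gives
$$g_{ij}=\Psi(u)-x+G_{ij}(\tau-1)+O(\beta).$$

We have $\Psi(m)>0$, $\Psi(\lfloor2Tm\rfloor)<-\chi$, and $\Psi(u+1)-\Psi(u)=-1+O(\beta)$. Take the first $u$ with $\Psi(u)\le-\chi$, so that $\Psi(u)\ge-\chi-1-O(\beta)$. A selective firm's missing links then have $g_{ij}\le-\chi+O(\beta)<0$. Its links to low firms have
$$g_{ij}\ge\tau-3-\chi-O(\beta)\ge\chi-O(\beta)>0.$$
Closed firms have $g_{ij}\le Tm-n_L+O(1)<0$. H-connected firms have $g_{ij}\ge\tau m(1-\kappa)-O(1)>0$. Lemma 1(a) supplies the remaining stability conditions. ∎

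### Proof of Proposition 3

*(i) Upper bound.* Fix one of the at most $n^n$ degree sequences. It determines the numbers $\omega_i=\theta_i^2m_i$. Consider a pair with $\omega_i\ge\omega_j$. By Lemma 1(b), every stable network with these degrees links the pair if $\omega_i/\omega_j<c_1n$, and none links it if $\omega_i/\omega_j>c_2n$. Call the remaining pairs *free*.

If three firms with $\omega_i\ge\omega_j\ge\omega_k$ were pairwise free, then $c_1^2n^2\le\omega_i/\omega_k\le c_2n$. This is false for large $n$, so the free pairs form a triangle-free graph. By Mantel's (1907) theorem, a triangle-free graph on $n$ vertices has at most $n^2/4$ edges. Hence $S(n,\phi)\le n^n2^{n^2/4}$.

*Lower bound.* Firm 1 has productivity 1. There are $n_L=2\lfloor(n-1)/4\rfloor$ low firms with productivity $\nu\theta$, where $\theta<1$. The remaining firms, called middle firms, have productivity $\nu$.

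Let $M$ be a large absolute integer and $n_S=n_L-2M$. Consider the networks in which firm 1 is isolated and the other firms form a member of $\mathcal F(0,n_S,n_L/2,n_S/2)$, with middle firms in the role of high firms. By Lemma 4(b), there are at least $2^{n^2/4-O(n\log n)}$ of them.

We fix $n$ and $\phi$ and let $\nu\to0$. By Lemma 1(b), firm 1 refuses every link when $\nu$ is small. By Lemma 1(a), it remains only to check $g_{ij}$ for middle $i$ and low $j$.

While firm 1 is isolated, $\mu=K_{i1}/(1-K_{11})$ is the same for all $i\ne1$ and all networks. It is $O(n^{-2})$, because $K_{i1}=-sn/N^2$. Eliminating $q_1$ from (1) gives
$$q_i=1+\mu+\sum_{l\ne1}(K_{il}+\mu K_{1l})q_l .$$
With $L_i$ as in Lemma 5, it follows that
$$\tfrac12\log\pi_i=\text{constant}+L_i+\mu\sum_{l\ne1}K_{1l}+O(\nu^4)\qquad(\nu\to0).$$
Adding $ij$ changes the last sum by $O(s_i/n)$, which contributes $O(1/n)$ to $g_{ij}$. For $t=(n-1)\theta^2\le2$, Lemma 5 therefore gives
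$$\lim_{\nu\to0}g_{ij}=tm_j-m_i+\tfrac12+G_{ij}(t-1)+O(1/n),$$
with an absolute implied constant.

Selective firms have $m_i=\bar m:=n_L/2+2$, and low firms have $m_j=\bar m-M$. Choose $\theta$ so that $t=\bar m/(\bar m-M+\frac12)$. For large $n$, we have $(M-\frac12)/n\le t-1\le1$. For selective firms, the limit becomes
$$(G_{ij}-\tfrac12)(t-1)+O(1/n),$$
which has the required strict sign if $M$ is large enough. The other middle firms have $m_i=2$, so their limits are positive. All these networks are therefore stable for small $\nu$.

*(ii)* Apply Lemma 3 with $n_C=0$, even $n_S$ and $n_L$, $u=n_L/2$ and $v=n_S/2$. Then $1-\bar y=\kappa b\ell/4\le\frac1{32}+o(1)$, and
$$h^*=(2\bar P-1)\Big[\frac\ell b\cdot\frac{2\bar y-1}{\bar y}-1\Big],\qquad \frac{2\bar y-1}{\bar y}\ge\frac{30}{31}-o(1).$$
Thus $h^*$ is bounded below by a positive constant whenever $\lim\ell/b>31/30$. Lemma 4(b) then gives at least $2^{b\ell n^2}n^{-2n}$ stable networks.

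For the first claim, take $(b,\ell)\to(0.491,0.509)$, so that $b\ell\to0.249919$. For the second, take $\ell=\frac12$ and $b\to0.482$, so that $b\ell\to0.241$. Both choices satisfy the ratio condition. ∎

### Proof of Corollary 1

In both economies, $n_S/2$ and $n_L/2$ exceed $0.24n$. Extend the prescribed pattern of missing links to an $(n_S/2)\times(n_L/2)$ matrix $X$, and set $X_1=\dots=X_4=X$ in (12). The resulting network lies in $\mathcal F$, and relabeling firms within types preserves stability. ∎

### Proof of Proposition 4

For fixed $n$, equation (1) gives $\frac12\log\pi_i=L_i+O(s^2)$ as $s\to0$. Thus $g_{ij}$ converges to the expression in Lemma 5. After excluding finitely many $\theta$, none of these limits is zero, so their signs decide stability for large $\phi$. A network is then stable exactly when each type is a clique and, for high $i$ and low $j$,
$$G_{ij}=1\iff tm_j+\theta^2-m_i+\tfrac12+G_{ij}(t-1)>0.\tag{4}$$

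*(i)* Suppose two low firms have $m_j<m_k$. Some high firm is then linked to $j$ but not to $k$. Subtracting its two conditions in (4) gives $t(m_j-m_k+1)>1$, which is impossible. So all low firms have the same value $m$.

Suppose there are $n_S\ge1$ selective firms. By (4), each of their values $m_i$ lies in the open interval of length $t-1$ starting at $tm+\theta^2+\frac12$. Hence $t>1$ and $m_i\ge m+1$.

Each low firm misses the same number $v\ge1$ of selective firms, and $m\ge v+1$. The numbers $u_i=m_i-1$ of the selective firms therefore satisfy
$$v+1\le u_i<n_L,\qquad \sum_iu_i=n_Lv .$$
In particular, $n_S<n_L$. If $n_L\le3$, these conditions force $n_L=3$, $v=1$ and $u_i=2$, giving $2n_S=3$, a contradiction. If $t\le2$, all $u_i$ equal some $u$. Then $n_Su=n_Lv$ with $0<n_S,u<n_L$, so $n_L$ is not prime.

*(ii)* Here $t=7\theta^2$ and $m_j=2$. A selective firm has $m_i=3$. Its expression in (4) is $15\theta^2-\frac52<0$ for missing links and $22\theta^2-\frac72>0$ for present links. For an H-connected firm it is $22\theta^2-\frac32>0$. ∎

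### Proof of Proposition 5

Fix a small $\rho$. Choose even $n_L=(1-\rho)n+O(1)$ and even $n_S=(\rho-\rho^2)n+O(1)$. Set $n_C=n_H-n_S$, $u=n_L/2$ and $v=n_S/2$. In Lemma 3, $\bar y$ and $\bar P$ are $1+O(\rho)$, and
$$\tau^*=\frac{(2\bar P-1)\ell}{(2a+b)\bar y}=\Theta(1/\rho).$$
Hence $h^*\ge1$ for small $\rho$. Lemmas 3 and 4(b) give a value $\tau=\tau^*+O(1/n)$ at which all networks in $\mathcal F$ are stable, with $|\mathcal F|\ge2^{cn^2}$.

The complete network is stable because $g_{ij}=2\tau-\frac32+O(1/n)>0$ there. In the PA network, (6) gives $y_j\le\bar y+O(1/n)$ and $P\ge\bar P-O(1/n)$. Therefore
$$\frac{g_{ij}}n\le\tau^*(a+b)\bar y-(2\bar P-1)\ell+O(1/n)=-\frac{(2\bar P-1)\ell a}{2a+b}+O(1/n)<0.$$
Together with Lemma 1(a), this proves (i).

For any network, summing (1) gives $\sum_kq_k=n+X$, where $X=\sum_l\delta_l(1-\eta_l)q_l$. Hence
$$\Gamma=(n+2)X+\tfrac12X^2+\sum_k(q_k-1)^2-\sum_k\eta_k\delta_kq_k^2 .$$
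Let $\Sigma=\sum_ls_l=sn_H(1+o(1))$, which is at most $\rho$ for large $n$. By (1), $q_k=1+O(\Sigma)$. Uniformly over networks,
$$\frac{\Gamma}{n\Sigma}=\frac1{n_H}\sum_{i\text{ high}}\eta_i(1-\eta_i)+O(\rho)+o(1),$$
with an absolute constant in $O(\rho)$.

The average on the right is always at most $\frac14$. In a transition network, $\eta_i\in\{1/N,(n_L+1)/N\}$, so the average is at most $\rho+o(1)$. In $\mathcal F$, a share $1-\rho+o(1)$ of high firms have $\eta_i=(1-\rho)/2+o(1)$, so the average is $\frac14-O(\rho)$. Taking $\rho$ small proves (ii) and (iii). ∎

### Lemmas

In the proofs of Lemmas 1 and 2, unprimed quantities refer to $G_{-ij}$ and primed quantities to $G_{+ij}$.

**Lemma 1 (Link incentives for arbitrary productivities).** *There are absolute constants $0<c_1<c_2$ such that the following hold for all large $n$, all $\phi\ge\underline\phi$, all productivity profiles and all networks.*

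*(a) If $\theta_j\ge\theta_i$, then $g_{ij}>0$.*

*(b) Let $\omega_l=\theta_l^2m_l(G)$. Then $g_{ij}>0$ if $\omega_i<c_1n\omega_j$, and $g_{ij}<0$ if $\omega_i>c_2n\omega_j$.*

*Proof.* Summing (1) gives
$$\sum_kq_k=n+\sum_l\delta_l(1-\eta_l)q_l\le n+\frac s4\sum_lq_l,$$
so $s\sum_lq_l\le\frac12+o(1)$. We have $K_{kl}\in[-s/4,0]$ for $l\in\mathcal N_{-k}$, and $K_{kl}\in[0,s]$ for the other $N-m_k$ indices $l$. It follows first that $q_k\le\frac32+o(1)$, and then that
$$\tfrac78-o(1)\le q_k\le1+\tfrac34(1-\eta_k)+o(1).$$

Let $R=(I-K')^{-1}$, so that $R\mathbf 1=q'$. Since $|(K'^{\,r})_{kl}|\le\kappa^{r-1}\delta_l$ for $r\ge1$, the Neumann series gives
$$|R_{kl}-I_{kl}|\le\frac{\delta_l}{1-\kappa},\qquad |R_{kl}-I_{kl}-K'_{kl}|\le(1+o(1))s .$$
Only columns $i$ and $j$ of $K$ change, with
$$K'_{ki}-K_{ki}=s_i\Big[\eta_i1_{k=j}+\frac{1_{k\in\mathcal N'_{-i}}}N-\frac{2m_i-1}{N^2}\Big]$$
and symmetrically for $j$. From $q'-q=R(K'-K)q$ we obtain
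$$\begin{aligned}q_i'-q_i={}&s_jq_j\Big[\eta_jR_{ii}+\frac1N\sum_{k\in\mathcal N'_{-j}}R_{ik}-\frac{2m_j-1}{N^2}q_i'\Big]\\&+s_iq_i\Big[\eta_iR_{ij}+\frac1N\sum_{k\in\mathcal N'_{-i}}R_{ik}-\frac{2m_i-1}{N^2}q_i'\Big].\end{aligned}$$

The first bracket is $\eta_j(1+O(1/n))$, because $i\notin\mathcal N'_{-j}$. The term $s_iq_i\eta_iR_{ij}$ is $O(\delta_j/n)$. For $k\in\mathcal N'_{-i}$, we have $-(\frac54+o(1))s\le R_{ik}\le(1+o(1))s$. Hence
$$q_i'-q_i=\delta_jq_j(1+O(1/n))-\frac{s_iq_i(m_i-\frac12)}{N^2}(2q_i'-\xi),\qquad -\tfrac58-o(1)\le\xi\le\tfrac12+o(1).$$
This difference is $O(1/n)$. Also, $\frac12\log(1-\eta_i\delta_i)$ rises by $(1+O(1/n))s_i(m_i-\frac12)/N^2$. Taking logarithms of profits in (1),
$$g_{ij}=(1+O(1/n))\,N\frac{\theta_j^2}{\theta_i^2}\,\frac{m_jq_j}{q_i}-(m_i-\tfrac12)\lambda,\tag{5}$$
where $\lambda=2q_i-1-\xi+O(1/n)$. The bounds on $q_i$ and $\xi$ give
$$\tfrac14-o(1)\le\lambda\le\tfrac{25}8-\tfrac32\eta_i+o(1).$$

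For (a), equation (2) gives $q_j/q_i\ge y_j\ge1-(m_j-1)s$. The concave function $m[1-(m-1)s]$ is at least $2-o(1)$ at both ends of $[2,n]$, so $m_jq_j/q_i\ge2-o(1)$. Moreover, $\eta(\frac{25}8-\frac32\eta)\le\frac{13}8$ on $[0,1]$. Thus $g_{ij}/N\ge2-\frac{13}8-o(1)>0$.

For (b), both $q_j/q_i$ and $\lambda$ lie between positive absolute constants. Also $m_l(G)\le m_l(G_{-ij})\le2m_l(G)$. The claim follows from (5). ∎

**Lemma 2 (Link incentives with two types).** *Fix $T$. Consider a two-type economy with $n$ large and $\tau\le T$, and a network in which each type is a clique. For high $i$ and low $j$,*
$$y_i=1-O(1/n),\qquad y_j=1-\sum_{l\in\mathcal N_{-j}}\delta_l+O(1/n),\qquad U=\sum_{l\text{ high}}\eta_l\delta_l+O(1/n).\tag{6}$$
*Equation (3) holds with $r_{ij}=\tau m_jy_jA_i+\tau P\gamma_j(m_j\delta_i-y_j)+B_i$, where*
$$\gamma_j=\eta_j-\sum_{l\in\mathcal N_{-j}}\eta_l\delta_l,\qquad A_i=1-y_i+P\Big(\eta_i\delta_i-\frac1N\Big),$$
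$$B_i=m_i\big[2P(1-y_i)+\eta_i\delta_i\big]+N\sum_{k\in\mathcal N_{-i}}(P\gamma_k-1)\delta_k .$$
*Moreover, $0\le\gamma_j\le\eta_j$, $A_i=O(1/n)$ and $r_{ij}=O(\eta_i+\eta_j)$.*

*Proof.* Put $\varepsilon=s/N^2=O(n^{-3})$. High firms have $\delta_l=O(1/n)$. Low firms have $s_k=\tau N\varepsilon$ and $\delta_k=\tau m_k\varepsilon=O(n^{-2})$. Non-neighbors are always of opposite types, so (2) gives (6). The final bounds in the statement follow from these estimates and from $\sum_{l\in\mathcal N_{-j}}\eta_l\delta_l\le m_js\le\eta_j$. We prove (3) in four steps.

*Step 1: responses to the link.* Let $z_l=\delta_ly_l$, $w=y'-y$ and $\zeta=z'-z$. By (2),
$$w_k=z_j1_{k=i}+z_i1_{k=j}-\sum_{l\in\mathcal N'_{-k}}\zeta_l,\qquad \zeta_l=\delta'_lw_l-\frac{s_ly_l}N1_{l\in\{i,j\}}.\tag{7}$$
Let $Z_H$ and $Z_L$ be the sums of $|\zeta_l|$ over high and low firms. Then
$$Z_H\le s(z_j+nZ_L)+s/N=O(n\varepsilon)+\kappa Z_L,$$
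$$Z_L\le s_j(z_i+nZ_H)+s_j/N=O(\varepsilon)+O(1/n)Z_H .$$
Hence $Z_L=O(\varepsilon)$, and
$$\sum_{l\text{ high}}\delta'_l|w_l|\le s(z_j+nZ_L)=O(\varepsilon).$$
For low $k$, equation (7) now gives $w_k=z_i1_{k=j}+N\varepsilon y_i1_{k\in\mathcal N'_{-i}}+O(\varepsilon)$. Therefore
$$\frac{\zeta_j}\varepsilon=\tau(m_j\delta_i-y_j)+O(1/n),\qquad \frac{\zeta_k}\varepsilon=N\delta_k1_{k\in\mathcal N_{-i}}+O(n^{-2})\quad(k\ne j\text{ low}).\tag{8}$$
Substituting into (7), and using $N\delta_j=O(1/n)$,
$$\frac{w_i}\varepsilon=\tau m_jy_j-N\sum_{k\in\mathcal N_{-i}}\delta_k+O(1/n).\tag{9}$$

*Step 2: the aggregate.* We have $U'-U=\sum_l\eta'_l\zeta_l-(z_i+z_j)/N$. Using (7) for the high firms gives the identity
$$U'-U=-\varepsilon y_i(2m_i-1)+z_j\Big(\eta'_i\delta'_i-\frac1N\Big)+\sum_{k\text{ low}}\gamma'_k\zeta_k .$$
Here $\gamma'_k=\gamma_k+O(1/n)$ and $\eta'_i\delta'_i=\eta_i\delta_i+O(n^{-2})$. By (8),
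$$\begin{aligned}\frac{U'-U}\varepsilon={}&-y_i(2m_i-1)+\tau m_jy_j\Big(\eta_i\delta_i-\frac1N\Big)\\&+\tau\gamma_j(m_j\delta_i-y_j)+N\sum_{k\in\mathcal N_{-i}}\gamma_k\delta_k+O(1/n).\end{aligned}\tag{10}$$

*Step 3: absent links.* By (1) and (2),
$$\tfrac12\log\pi_i=-\log(1-U)+\log y_i+\tfrac12\log(1-\eta_i\delta_i).$$
Each argument is bounded away from zero and changes by $O(n\varepsilon)$. The Taylor remainders are thus $O(n^2\varepsilon^2)=O(\varepsilon/n)$, and
$$g_{ij}=P\,\frac{U'-U}\varepsilon+\frac{w_i}{\varepsilon y_i}+(m_i-\tfrac12)(1+\eta_i\delta_i)+O(1/n).\tag{11}$$
Inserting (9), (10) and $1/y_i=1+(1-y_i)+O(n^{-2})$ into (11) gives (3) for $G_{ij}=0$.

*Step 4: present links.* We express the same number $g_{ij}$ in primed quantities. We have
$$m_i=m'_i+1,\quad m_j=m'_j+1,\quad y_j=y'_j-\delta'_i+O(n^{-2}),\quad P=P'+O(n^{-2}).$$
Hence
$$m_jy_j=m'_jy'_j+y'_j-m'_j\delta'_i+O(1/n),$$
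$$(2P-1)(m_i-\tfrac12)=(2P'-1)(m'_i-\tfrac12)+(2P'-1)+O(1/n).$$
The link changes $y_i$, $\delta_i$ and $A_i$ by $O(n^{-2})$. It changes $y_j$, each $\gamma_k$ and $B_i$ by $O(1/n)$. So $r_{ij}=r'_{ij}+O(1/n)$, which gives (3) for $G_{ij}=1$. ∎

**Lemma 3 (A stable degree class).** *Suppose $n_Su=n_Lv$ and $p\le\frac12$. Define*
$$\bar y=1-\kappa\ell(a+bp^2),\qquad \bar P=\frac1{1-\ell(1-\bar y)},$$
$$\tau^*=\frac{(2\bar P-1)p\ell}{(a+bp)\bar y},\qquad h^*=\tau^*\big[\bar y-\kappa p\ell(a+bp)\big]-(2\bar P-1).$$
*Fix $c_0>0$. If $b,\ell,p,h^*\ge c_0$ and $n$ is large given $c_0$, there is $\tau=\tau^*+O(1/n)$ at which every network in $\mathcal F(n_C,n_S,u,v)$ is stable.*

*Proof.* The assumptions bound $\tau^*$ above and away from zero, and all row sums equal $u$. Divide firms into four classes: closed, selective, H-connected and low. The number of non-neighbors that a firm has in each class depends only on its own class. The unique solution of (2) is therefore constant on classes and is the same throughout $\mathcal F$.

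It follows that
$$\Phi(\tau)=\tau m_jy_j-(2P-1)(m_i-\tfrac12)+r_{ij}$$
is one continuous function of $\tau$, common to all selective $i$, all low $j$ and all networks in $\mathcal F$. For these pairs, $m_i=p\ell n+1$ and $m_j=(a+bp)n+1$. By (6), $y_j=\bar y+O(1/n)$ and $P=\bar P+O(1/n)$. For $\tau\le2\tau^*$, this gives
$$\Phi(\tau)=n(a+bp)\bar y\,(\tau-\tau^*)+O(1).$$

By the intermediate value theorem, $\Phi(\tau)=-h^*/2$ for some $\tau=\tau^*+O(1/n)$. At this value $h_{ij}=h^*+O(1/n)$, so selective firms have
$$g_{ij}=(G_{ij}-\tfrac12)h^*+O(1/n),$$
which has the required sign. Closed firms have $g_{ij}=-(2P-1)(n_L-u)+O(1)<0$. H-connected firms have $g_{ij}=(2P-1)u+O(1)>0$. Lemma 1(a) supplies the remaining conditions. ∎

**Lemma 4 (Counting).**

*(a) If $n_Su\le n_Lv\le n_S(u+1)$ and $2(u+1)\le n_L$, then $|\mathcal F|\ge2^{u\lfloor n_S/2\rfloor}$.*

*(b) If $n_S$ and $n_L$ are even, $u=n_L/2$ and $v=n_S/2$, then $|\mathcal F|\ge2^{n_Sn_L}n^{-2n}$.*

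*Proof.* (a) Write the list $1,\dots,n_L$ out $v$ times. Cut the resulting sequence into $n_S$ consecutive blocks of length $u$ or $u+1$, and use them as the supports of the rows. Every column sum is $v$, and consecutive rows have disjoint supports.

Pair the rows consecutively. The union of each pair's supports can be redivided between its two rows, keeping their sums, in at least $\binom{2u}u\ge2^u$ ways. These choices are independent and preserve the column sums.

(b) Zero-one matrices of size $(n_S/2)\times(n_L/2)$ have at most $n^{n/2}$ possible lists of row and column sums. Some list is therefore shared by at least $2^{n_Sn_L/4}n^{-n/2}$ matrices. Let $J$ be the all-ones matrix. For any $X_1,\dots,X_4$ with a common list, the matrix
$$\begin{pmatrix}X_1&J-X_2\\J-X_3&X_4\end{pmatrix}\tag{12}$$
has row sums $n_L/2$ and column sums $n_S/2$. Distinct quadruples give distinct matrices. ∎

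**Lemma 5 (First-order gain).** *Let $L_i=\sum_lK_{il}-\frac12\eta_i\delta_i$ and $t=(n-1)\theta_j^2/\theta_i^2$. With $m_i$ and $m_j$ evaluated at $G$,*
$$\frac{N^2}{s_i}\big[L_i(G_{+ij})-L_i(G_{-ij})\big]=tm_j+\frac t{n-1}-m_i+\frac12+G_{ij}(t-1).$$
*This is positive if $\theta_j\ge\theta_i$.*

*Proof.* Suppose $G_{ij}=0$. Adding the link lowers $K_{ii}-\frac12\eta_i\delta_i=\frac12s_i\eta_i^2$ by $s_i(m_i-\frac12)/N^2$. It raises $K_{ij}$ by $s_j[(n-1)m_j+1]/N^2$ and changes no other term. This gives the formula. If $\theta_j\ge\theta_i$, the bounds $m_j\ge2$ and $m_i\le n$ make it at least $n-\frac12$.

If $G_{ij}=1$, apply the same computation at $G_{-ij}$, where $m_i$ and $m_j$ are each larger by one. ∎
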